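\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\bd{\mathbf{d}}
\newcommand\be{\mathbf{e}}
\newcommand\bn{\mathbf{n}}
\newcommand\bu{\mathbf{u}}
\newcommand\bv{\mathbf{v}}
\newcommand\bw{\mathbf{w}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\bz{\mathbf{z}}
\newcommand\bA{\mathbf{A}}
\newcommand\bI{\mathbf{I}}
\newcommand\bJ{\mathbf{J}}
\newcommand\bP{\mathbf{P}}
\newcommand\bQ{\mathbf{Q}}
\newcommand\hbx{\hat{\mathbf{x}}}
\newcommand\bzero{\mathbf{0}}
\newcommand\bdelta{\boldsymbol{\delta}}
\newcommand\bmu{\boldsymbol{\mu}}
\newcommand\bxi{\boldsymbol{\xi}}
\newcommand\bLambda{\boldsymbol{\Lambda}}
\newcommand\bPhi{\boldsymbol{\Phi}}
\newcommand\bSigma{\boldsymbol{\Sigma}}
\DeclareMathOperator{\trace}{Tr}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
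\newtheorem{remark}{Remark}

\begin{document}

\title{Online State Estimation: A Short Proof\\ of Corrected Tracking Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the main theorem of Cavraro, Dall'Anese, Comden, and Bernstein, which bounds the tracking error of an online regularized least-squares estimator. The theorem is false as stated: its hypotheses admit systems that no estimator can track with bounded error. A corrected version is given a short proof, by comparing the error dynamics with the product of the projectors onto the kernels of the model matrices. Let $\rho$ be the supremum of the norm of this product over the observability windows. If $\rho=0$, the original theorem is recovered with all its constants; this is also the only case in which its finite-time bound holds for every value of the regularization parameter. If $\rho<1$, which follows from the original hypotheses when finitely many model matrices occur, the original asymptotic bound holds after multiplication by $(1+\rho)/(1-\rho)$. This factor is optimal up to a constant, and it leaves the recommended tuning unchanged. Bounds for stochastic noise are also obtained.
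\end{abstract}

\section{Introduction}\label{sec:intro}

In power grids and sensor networks, the data available at one instant are often too few to determine the state, and the state moves while further data are being gathered. A basic model for this situation is\footnote{\emph{Notation:} vectors and matrices are set in boldface, and $\be_i$ is the $i$-th coordinate vector. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, the trace $\trace$, and the positive semidefinite order $\preceq$. Equation numbers quoted from~\cite{CDCB} are those of the arXiv version.}
\begin{equation}
\by(t)=\bA(t)\bx(t)+\bn(t),
\label{eq:model}
\end{equation}
with state $\bx(t)$, measurements $\by(t)$, noise $\bn(t)$, and a known matrix $\bA(t)$ that may have a large kernel. Cavraro, Dall'Anese, Comden, and Bernstein~\cite{CDCB} introduced an online state estimator (OSE) that takes one proximal least-squares step per measurement vector. Their main result, \cite[Thm.~1]{CDCB}, states explicit error bounds under the hypothesis that any $\tau$ consecutive kernels intersect trivially.

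That result cannot be proved as stated, because it is false. Its proof relies on \cite[Prop.~1]{CDCB}, which claims that $\tau$ steps contract the error by a factor $\psi$ computed from the eigenvalues of the individual steps. The argument given there shows only that the factor is smaller than one. The actual factor also depends on the angles between the kernels. Section~\ref{sec:examples} gives two planar counterexamples to the theorem itself.

The role of angles is well understood in neighboring fields. Adaptive filters are classically analyzed under a quantitative excitation condition~\cite{WM}. Linear rates for projection algorithms are derived from regularity constants in~\cite{BB}, and an exact variational formula for the norm of a product of subspace corrections is given in~\cite{XZ}. Products of relaxed projectors are bounded in~\cite{GT,BT} by an induction on the angles between the iterate and partial intersections of the subspaces. It is therefore to be expected that some contraction holds under a uniform angle condition. The aim here is a short argument that also preserves the constants of~\cite{CDCB} as far as possible.

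This note runs the error dynamics side by side with the orthogonal projections onto the kernels. The squared norms of the two trajectories and their inner product telescope, and one use of the Cauchy--Schwarz inequality gives the contraction factor
\[
\frac{\psi+\rho}{1+\psi\rho},
\]
where $\rho$ is the supremum of the norms of the products of $\tau$ consecutive projectors. No induction on angles or subspaces is needed. For $\rho=0$, the outcome is exactly \cite[Thm.~1]{CDCB}. For $\rho<1$, it is a theorem of the same form, with the same optimal tuning. Proposition~\ref{prop:converse} shows in which sense both conditions are necessary.

The closest earlier argument is the proof of the quantum union bound by O'Donnell and Venkateswaran~\cite{OV}, which is related to that of Sen~\cite{Sen}. It telescopes the overlap between a projected trajectory and its fixed starting point, and then applies the Cauchy--Schwarz inequality. That device is borrowed here, with the fixed vector replaced by a second moving trajectory. The routine passage from a contraction to error bounds follows~\cite{CDCB}. No result from these works is used without proof.

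\section{The State Estimator}\label{sec:estimator}

Let $\bx(t)\in\mathbb R^N$, and let the increments $\bdelta(t):=\bx(t)-\bx(t-1)$ satisfy
\[
\|\bdelta(t)\|\le\Delta_x(t),\qquad \Delta_x:=\sup_t\Delta_x(t)<\infty .
\]
Fix positive definite weights $\bQ_t$, an inertia parameter $\gamma>0$, and an initial estimate $\hbx(0)$. For $t\ge1$, the OSE defines $\hbx(t)$ as the minimizer over $\bw$ of
\begin{equation}
\big\|\bQ_t^{-1/2}\big(\by(t)-\bA(t)\bw\big)\big\|^2+\gamma\|\bw-\hbx(t-1)\|^2 .
\label{eq:cost}
\end{equation}
Set
\[
\bJ(t):=\bA(t)^\top\bQ_t^{-1}\bA(t),\quad
\bLambda(t):=\gamma\big(\bJ(t)+\gamma\bI\big)^{-1}.
\]
As in~\cite{CDCB}, it is assumed throughout that the nonzero eigenvalues of all the $\bJ(t)$ have a positive infimum $\bar\lambda$. Define
\[
\psi:=\frac{\gamma}{\gamma+\bar\lambda}\in(0,1).
\]

The optimality condition for~\eqref{eq:cost} reads
\[
\big(\bJ(t)+\gamma\bI\big)\hbx(t)=\gamma\hbx(t-1)+\bA(t)^\top\bQ_t^{-1}\by(t).
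\]
Subtract $(\bJ(t)+\gamma\bI)\bx(t)$ from both sides and use~\eqref{eq:model}. The error $\bxi(t):=\hbx(t)-\bx(t)$ then satisfies
\begin{equation}
\bxi(t)=\bLambda(t)\big(\bxi(t-1)+\bd(t)\big),
\label{eq:rec}
\end{equation}
where $\bd(t):=\gamma^{-1}\bA(t)^\top\bQ_t^{-1}\bn(t)-\bdelta(t)$. Writing $\bPhi(T,t):=\bLambda(T)\cdots\bLambda(t)$, with $\bPhi(t-1,t):=\bI$, one obtains
\begin{equation}
\bxi(T)=\bPhi(T,1)\bxi(0)+\sum_{t=1}^T\bPhi(T,t)\bd(t).
\label{eq:unrolled}
\end{equation}

Let $\bP(t)$ be the orthogonal projector onto $\ker\bA(t)$. The next lemma relates it to the symmetric matrix $\bLambda(t)$.

\begin{lemma}\label{lem:step}
One has $\bLambda(t)\bP(t)=\bP(t)$ and, for every $\bv$,
\[
\|\bv\|^2-\|\bLambda(t)\bv\|^2\ge(1-\psi^2)\|(\bI-\bP(t))\bv\|^2 .
\]
In particular, $\|\bLambda(t)\|\le1$.
\end{lemma}

\begin{IEEEproof}
Since $\bQ_t$ is positive definite, $\ker\bJ(t)=\ker\bA(t)$. Thus $\bLambda(t)$ is the identity on this kernel. It maps the orthogonal complement to itself, with eigenvalues in $(0,\psi]$. Hence $\|\bLambda(t)\bv\|^2\le\|\bP(t)\bv\|^2+\psi^2\|(\bI-\bP(t))\bv\|^2$.
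\end{IEEEproof}

\section{The Estimator's Performance}\label{sec:performance}

The observability hypothesis of~\cite{CDCB} is the following.

\begin{assumption}\label{ass:kernel}
For some integer $\tau\ge1$ and all $t\ge1$, the kernels of $\bA(t),\dots,\bA(t+\tau-1)$ have only $\bzero$ in common.
\end{assumption}

To make it quantitative, define
\begin{equation}
\rho=\rho_\tau:=\sup_{t\ge1}\|\bP(t+\tau-1)\cdots\bP(t)\|\in[0,1].
\label{eq:rho}
\end{equation}
This number is determined by the kernels. It does not involve $\gamma$, the weights, or the scaling of the measurements.

\begin{lemma}\label{lem:rho}
If $\rho<1$, then Assumption~\ref{ass:kernel} holds. Conversely, under Assumption~\ref{ass:kernel}:
\begin{enumerate}
\item $\rho<1$ if only finitely many distinct kernels occur;
\item $\rho=0$ if the projectors in each window commute.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
An orthogonal projector strictly shortens every vector that it does not fix. A product in~\eqref{eq:rho} therefore preserves the norm of a vector exactly when that vector lies in all $\tau$ kernels. Since the unit sphere is compact, Assumption~\ref{ass:kernel} is equivalent to each product having norm less than one. This proves the first claim, and also 1), where there are finitely many products. In case 2), the range of a product lies in all $\tau$ kernels, so the product is zero.
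\end{IEEEproof}

Case 1) covers any fixed set of sensors that report asynchronously. Case 2) covers sensors that read individual coordinates of the state.

\paragraph{Bounded Noise}
The first noise model is deterministic.

\begin{assumption}\label{ass:bounded}
The noise satisfies $\|\bn(t)\|\le\Delta_n(t)$, with $\Delta_n:=\sup_t\Delta_n(t)<\infty$.
\end{assumption}

Proofs of the remaining statements of this section are collected in the Appendix. They use the function
\[
g(s):=\frac{\psi+s}{1+\psi s},\qquad 0\le s\le1,
\]
which increases strictly from $g(0)=\psi$ to $g(1)=1$. The following comparison takes the place of \cite[Prop.~1]{CDCB}. It requires no observability.

\begin{proposition}\label{prop:compare}
Let $T\ge t\ge1$, let $\bv$ be a unit vector, and set
\[
a:=\|\bP(T)\cdots\bP(t)\bv\|,\qquad b:=\|\bPhi(T,t)\bv\| .
\]
Then $|a-b|\le\psi(1-ab)$. Equivalently, $b\le g(a)$ and $a\le g(b)$.
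\end{proposition}

The corrected main theorem follows from $b\le g(a)$.

\begin{theorem}\label{thm:bounded}
Suppose that $\rho<1$ and that Assumption~\ref{ass:bounded} holds. Let $c(t):=\|\bA(t)^\top\bQ_t^{-1}\|$ and
\[
q:=\frac{\psi+\rho}{1+\psi\rho}<1,\qquad \kappa:=\frac{1+\rho}{1-\rho}.
\]
Then, for every $T\ge1$,
\begin{align}
\|\bxi(T)\|\le{}& q^{\lfloor T/\tau\rfloor}\|\bxi(0)\|\notag\\
&+\sum_{t=1}^T q^{\left\lfloor\frac{T+1-t}{\tau}\right\rfloor}
\Big(\Delta_x(t)+\frac{c(t)}{\gamma}\Delta_n(t)\Big).
\label{eq:finite}
\end{align}
If $c:=\sup_t c(t)$ is finite, then
\begin{equation}
\limsup_{T\to\infty}\|\bxi(T)\|\le
\kappa\,\tau\Big(\Delta_x+\frac{c\Delta_n}{\gamma}\Big)\Big(1+\frac{\gamma}{\bar\lambda}\Big).
\label{eq:asymptotic}
\end{equation}
If also $\Delta_x,\Delta_n>0$, the right side of~\eqref{eq:asymptotic} is smallest at
\begin{equation}
\gamma^*=\sqrt{c\bar\lambda\Delta_n/\Delta_x}.
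\label{eq:gamma}
\end{equation}
\end{theorem}

The claim of \cite[Thm.~1]{CDCB} is that \eqref{eq:finite}--\eqref{eq:gamma} hold with $q=\psi$ and $\kappa=1$ under Assumptions~\ref{ass:kernel} and~\ref{ass:bounded}. These are the constants of Theorem~\ref{thm:bounded} at $\rho=0$. The next result shows that the conditions on $\rho$ come from the problem and not from the proof.

\begin{proposition}\label{prop:converse}
Fix the sequences $\{\bA(t)\}$ and $\{\bQ_t\}$.
\begin{enumerate}
\item Fix $\tau$. Bound~\eqref{eq:finite} with $\psi$ in place of $q$ holds for every $\gamma>0$ and all admissible states, noises, and initial estimates if and only if $\rho_\tau=0$.
\item Fix $\gamma$. There is a finite $G$ such that $\sup_T\|\bxi(T)\|\le G\Delta_x$ for all noise-free trajectories with $\bxi(0)=\bzero$ if and only if $\rho_\tau<1$ for some $\tau$.
\end{enumerate}
\end{proposition}

\paragraph{Stochastic Noise}
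The second noise model is random, and the weights are matched to it.

\begin{assumption}\label{ass:random}
The vectors $\bn(t)$ are independent, with mean zero and covariance $\bQ_t$. The states, the model matrices, and $\hbx(0)$ are deterministic.
\end{assumption}

Write $\bmu(t)$ and $\bSigma(t)$ for the mean and covariance of $\bxi(t)$. The constants used in~\cite{CDCB} are $C(t):=\|\bA(t)\|_F^2$ and $m(t):=\|\bQ_t^{-1}\|_F$, with suprema $C$ and $m$.

\begin{theorem}\label{thm:random}
Under Assumption~\ref{ass:random}, $\bSigma(T)\preceq\bI/(2\gamma)$ for every $T$. If Assumption~\ref{ass:kernel} also holds, then
\begin{equation}
\|\bSigma(T)\|_F\le\trace\bSigma(T)\le\frac{N}{2\gamma}\le\frac{\tau Cm}{2\gamma\bar\lambda}.
\label{eq:cov}
\end{equation}
If moreover $\rho<1$, then $\|\bmu(T)\|$ obeys \eqref{eq:finite} and~\eqref{eq:asymptotic} with the noise terms deleted, and
\begin{gather}
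\|\bSigma(T)\|_F\le\frac1{\gamma^2}\sum_{t=1}^T q^{2\left\lfloor\frac{T+1-t}{\tau}\right\rfloor}C(t)m(t),
\label{eq:covT}\\
\limsup_{T\to\infty}\mathbb E\|\bxi(T)\|^2\le\frac{N}{2\gamma}
+\kappa^2\tau^2\Delta_x^2\Big(1+\frac{\gamma}{\bar\lambda}\Big)^2 .
\label{eq:mse}
\end{gather}
\end{theorem}

\begin{remark}
The last term of~\eqref{eq:cov} is at most $\tau Cm\gamma^{-2}(1+\gamma/\bar\lambda)$. The asymptotic covariance bound \cite[(37)]{CDCB} is therefore true as stated, and it holds at every finite time. The proof given here avoids the lifted system of dimension $N^2$ used in~\cite{CDCB}. The other four bounds of \cite[Thm.~2]{CDCB} fail in general, as shown next.
\end{remark}

\section{Numerical Examples}\label{sec:examples}

All values in this section are exact.

\paragraph{Bounded Noise Case}
The first example uses two alternating directions, a configuration that also serves as a tightness example in~\cite{OV}. Let $N=2$, $0<\theta\le\pi/4$, $\bQ_t=1$, and
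\[
\bA(t)=\begin{bmatrix}\cos\theta&(-1)^t\sin\theta\end{bmatrix},\qquad \bx(t)=-t\be_2,
\]
with no noise. Assumptions~\ref{ass:kernel} and~\ref{ass:bounded} hold with $\tau=2$, $\bar\lambda=c=\Delta_x=1$, and $\Delta_n=0$. The kernels are lines at angle $2\theta$, so $\rho=\cos2\theta$ and $\kappa=\cot^2\theta$. Also $\bd(t)=\be_2$ and $\bLambda(t)=\bI-\bA(t)^\top\bA(t)/(1+\gamma)$. Recursion~\eqref{eq:rec} has the periodic solution
\[
\bxi(t)=\begin{bmatrix}-\frac12(-1)^t\cot\theta\\ h\end{bmatrix},\qquad
h:=\frac{\gamma+\frac12\cos^2\theta}{\sin^2\theta}.
\]
Indeed, $\bu:=\bxi(t-1)+\be_2$ satisfies $\bA(t)\bu=(-1)^t(1+\gamma)/\sin\theta$, and hence
\[
\bLambda(t)\bu=\bu-\begin{bmatrix}(-1)^t\cot\theta\\1\end{bmatrix}=\bxi(t).
\]

According to \cite[Thm.~1]{CDCB}, the asymptotic error should be at most $2(1+\gamma)$. For $\gamma=1$ and $\theta=\pi/6$, this value is $4$, whereas $\|\bxi(t)\|\ge h=5.5$ for all $t$. The finite-time bound of that theorem implies the asymptotic one, so it fails too.

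For all $\gamma$ and $\theta$, one has $h\ge\kappa(\gamma+\frac12)$, while the right side of~\eqref{eq:asymptotic} is $2\kappa(1+\gamma)$. Consequently, for each $\rho\in[0,1)$, the factor $\kappa$ in~\eqref{eq:asymptotic} cannot be replaced by anything smaller than $\kappa/4$.

The second example shows that Assumption~\ref{ass:kernel} does not even guarantee a bounded error. Let $\bQ_t=1$ and
\begin{gather*}
\bA(t)=\begin{bmatrix}\cos(1/t)&\sin(1/t)\end{bmatrix},\\
\bx(t)=\pm t\be_2,\qquad \bn(t)=\mp t\sin(1/t).
\end{gather*}
Assumptions~\ref{ass:kernel} and~\ref{ass:bounded} hold with $\tau=2$ and $\bar\lambda=c=\Delta_x=\Delta_n=1$. Both signs give $\bx(0)=\bzero$ and $\by(t)=0$ for all $t$. Every estimator thus has unbounded error for at least one sign. The OSE started at $\bzero$ has $\|\bxi(t)\|=t$.

\paragraph{Stochastic Noise Case}
Adding independent zero-mean noise of unit variance to the first example gives a mean error equal to the periodic solution above. This contradicts the bounds on the mean in \cite[(34), (36)]{CDCB}.

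Finally, take $N=1$, $\bA(t)=1$, noise variance $\bQ_t=1/\gamma$, a constant state, and $\bxi(0)=0$. Then $\tau=C=1$, $\bar\lambda=m=\gamma$, and $\bSigma(t)=\frac14(\bSigma(t-1)+1/\gamma)$. The value $\bSigma(1)=1/(4\gamma)$ exceeds the bound $\gamma/2$ of \cite[(35)]{CDCB} when $\gamma^2<1/2$. The limiting mean square error $1/(3\gamma)$ exceeds the bound $4/\gamma^2$ given by \cite[(38)]{CDCB} when $\gamma>12$. Bounds~\eqref{eq:covT} and~\eqref{eq:mse} replace these two.

\section{Conclusion}

The tracking theorem of~\cite{CDCB} needs a hypothesis on the relative position of the kernels. A single comparison with the product of the kernel projectors proves the original statement when $\rho=0$, and a corrected statement when $\rho<1$. The correction to the asymptotic bound does not depend on the inertia parameter, so the tuning rule of~\cite{CDCB} still minimizes a valid bound. The best possible correction factor lies between $\kappa/4$ and $\kappa$; its exact value is not determined here.

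\appendix

\begin{IEEEproof}[Proof of Proposition~\ref{prop:compare}]
Start from $\bw_t=\bz_t=\bv$ and, for $k=t,\dots,T$, define
\begin{align*}
\bw_{k+1}&:=\bP(k)\bw_k, & \tilde\bw_k&:=(\bI-\bP(k))\bw_k,\\
\bz_{k+1}&:=\bLambda(k)\bz_k, & \tilde\bz_k&:=(\bI-\bP(k))\bz_k .
\end{align*}
Then $\|\bw_{T+1}\|=a\le1$ and $\|\bz_{T+1}\|=b\le1$. At each step,
\begin{align*}
\|\bw_k\|^2-\|\bw_{k+1}\|^2&=\|\tilde\bw_k\|^2,\\
\|\bz_k\|^2-\|\bz_{k+1}\|^2&\ge(1-\psi^2)\|\tilde\bz_k\|^2,\\
\bz_k^\top\bw_k-\bz_{k+1}^\top\bw_{k+1}&=\tilde\bz_k^\top\tilde\bw_k .
\end{align*}
The first line is Pythagoras' theorem, the second is Lemma~\ref{lem:step}, and the third follows from $\bLambda(k)^\top\bP(k)=\bP(k)$. Sum each line over $k$ and apply the Cauchy--Schwarz inequality:
\begin{align*}
0\le1-ab&\le1-\bz_{T+1}^\top\bw_{T+1}=\sum_{k=t}^T\tilde\bz_k^\top\tilde\bw_k\\
&\le\sqrt{\frac{(1-a^2)(1-b^2)}{1-\psi^2}} .
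\end{align*}
Since $(1-a^2)(1-b^2)=(1-ab)^2-(a-b)^2$, squaring gives $(a-b)^2\le\psi^2(1-ab)^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bounded}]
By Proposition~\ref{prop:compare}, a product of $\tau$ consecutive matrices $\bLambda(k)$ has norm at most $g(\rho)=q$. Each single factor has norm at most one, so
\begin{equation}
\|\bPhi(T,t)\|\le q^{\left\lfloor\frac{T+1-t}{\tau}\right\rfloor}.
\label{eq:Phi}
\end{equation}
Insert this and $\|\bd(t)\|\le\Delta_x(t)+c(t)\Delta_n(t)/\gamma$ into~\eqref{eq:unrolled} to get~\eqref{eq:finite}. The first term of~\eqref{eq:finite} tends to zero. In the sum, each exponent occurs at most $\tau$ times, so the powers of $q$ add up to at most
\[
\frac{\tau}{1-q}=\frac{\tau(1+\psi\rho)}{(1-\rho)(1-\psi)}
\le\kappa\,\tau\Big(1+\frac{\gamma}{\bar\lambda}\Big).
\]
This gives~\eqref{eq:asymptotic}. The part of that bound which depends on $\gamma$ is $\kappa\tau(\gamma\Delta_x/\bar\lambda+c\Delta_n/\gamma)$, and it is smallest at~\eqref{eq:gamma}.
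\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:converse}]
Both ``if'' statements follow from~\eqref{eq:finite}, the second with $G=\tau/(1-q)$. For the converses, take zero noise and $\bxi(0)=\bzero$. Fix $t\ge1$ and a unit vector $\bv$, and write $T=t+\tau-1$.

1) Let $\bdelta(t)=-\bv$ be the only nonzero increment, with $\Delta_x(k)=\|\bdelta(k)\|$ and $\Delta_n(k)=0$ for all $k$. The assumed bound reads $\|\bPhi(T,t)\bv\|\le\psi$. As $\gamma\to0$, one has $\bLambda(k)\to\bP(k)$ and $\psi\to0$. Hence $\bP(T)\cdots\bP(t)\bv=\bzero$ for all $t$ and $\bv$.

2) Choose an integer $\tau>G$. Let $\bdelta(k)=-\bPhi(k-1,t)\bv$ for $t\le k\le T$, and let all other increments vanish. Then one can take $\Delta_x=1$, and \eqref{eq:unrolled} gives $\bxi(T)=\tau\bPhi(T,t)\bv$. Thus $\|\bPhi(T,t)\bv\|\le G/\tau$ for all $t$ and $\bv$. The inequality $a\le g(b)$ of Proposition~\ref{prop:compare} yields $\rho_\tau\le g(G/\tau)<1$.
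\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:random}]
By~\eqref{eq:rec} and independence, $\bSigma(0)=\bzero$ and
\begin{equation}
\bSigma(t)=\bLambda(t)\big(\bSigma(t-1)+\gamma^{-2}\bJ(t)\big)\bLambda(t).
\label{eq:covrec}
\end{equation}
Note that $\bJ(t)/\gamma=\bLambda(t)^{-1}-\bI$. If $2\gamma\bSigma(t-1)\preceq\bI$, it follows that
\[
2\gamma\bSigma(t)\preceq2\bLambda(t)-\bLambda(t)^2=\bI-(\bI-\bLambda(t))^2\preceq\bI .
\]
By induction, this proves the first claim. Since $\bSigma(T)$ is positive semidefinite, it also gives the first two inequalities in~\eqref{eq:cov}.

Under Assumption~\ref{ass:kernel}, the ranks of $\bJ(1),\dots,\bJ(\tau)$ add up to at least $N$. Moreover,
\[
\trace\bJ(t)\le\|\bQ_t^{-1}\|\,\|\bA(t)\|_F^2\le C(t)m(t).
\]
Hence $N\bar\lambda\le\sum_{t=1}^{\tau}\trace\bJ(t)\le\tau Cm$, which completes~\eqref{eq:cov}.

Now let $\rho<1$. The mean satisfies~\eqref{eq:rec} with $\bd(t)=-\bdelta(t)$, so the proof of Theorem~\ref{thm:bounded} applies to it without the noise terms. Iterating~\eqref{eq:covrec} and taking traces gives
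\[
\trace\bSigma(T)\le\frac1{\gamma^2}\sum_{t=1}^T\|\bPhi(T,t)\|^2\trace\bJ(t),
\]
and \eqref{eq:covT} follows from~\eqref{eq:Phi}. Finally, \eqref{eq:mse} follows from the identity $\mathbb E\|\bxi(T)\|^2=\trace\bSigma(T)+\|\bmu(T)\|^2$.
\end{IEEEproof}

\end{document}
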